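# The Optimal Characteristic Surface of Stateless Seed-Based Watermarking under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gesny and Giboulot compare seed-based watermarks through a characteristic surface relating capacity, fidelity and security. They compute it for one lattice family against one estimator. We determine the best surface over all stateless systems and all key estimators, for white Gaussian noise of variance $\sigma^2$ and latent dimension $L\to\infty$.

Let $R>0$ be the rate, and let $\zeta L$ bound the divergence of a user's seed law from the standard Gaussian. Call a system $s$-secure if a computationally unbounded forger, who sees $e^{sL}$ seeds and embeds with an estimated key, succeeds with exponentially small probability. For seeds of unit power, the optimal surface is
$$(1+\sigma^2)e^{-2R}=e^{-2\zeta}+\sigma^2e^{2s}.$$
We also solve the case of unconstrained power. A random code with an exponentially long key approaches the surface. Beyond it, one attack spoofs every system with probability $e^{-o(L)}$, and with probability bounded away from zero if the decoding error is exponentially small.

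## 1 Introduction

A seed-based watermark changes the law of the Gaussian vector from which a diffusion model starts. The decoder inverts the diffusion and reads a noisy copy of this vector. Tree-Ring [2], Gaussian-Shading [3] and pseudorandom-code watermarks [4] all follow this pattern.

Gesny and Giboulot [1] model inversion and image processing as Gaussian noise. They describe a system by its capacity, its fidelity for a fixed key and user, and the number of observations needed to estimate the key and spoof that user. The last quantity descends from classical watermarking security [5, 6]. Their scheme, SSB, hides nested lattices behind a secret rotation. For some parameters they find it perfectly secure against principal component analysis (PCA). This leaves open how far the surface can move when both the system and the estimator are free.

Other work treats parts of this trade-off. He et al. [8] relate rate, distortion and detection errors. Jeon, Lee and Lim [7] find the Gaussian capacity as a function of the key rate when one output is released. With the key rate in place of $\zeta$, their formula is the edge $s=0$ of our unit-power surface. For reused keys, Wang and Wang [9] obtain exponential security from random codebooks in an oracle model. They also rule it out for a stateless binary code that tolerates every flip probability below $1/2$. We know of no earlier exact spoofing exponent under rate and fidelity constraints.

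The converse is the difficult direction. Rate and fidelity constrain only two entropies of a user's seeds, one before the noise and one after. From these two numbers we must deduce that an otherwise arbitrary law can be imitated. Eldan, Lehec and Shenfeld [11] show that a small log-Sobolev deficit forces proximity to a Gaussian mixture. We need deficits of order $L$ and a sharp count of the mixture components. The learning bounds of Baliga [12] assume bounded curvature and posterior covariance, which a watermark designer need not respect.

We make three contributions. First, we determine the optimal surface for stateless systems under Gaussian noise (Theorem 1). Second, we give a construction that approaches it and meets the fidelity constraint for every key and user. Third, we prove the matching attack, by showing that the deficit in the entropy power inequality bounds the exponent of the number of observations a forger needs.

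## 2 Decoupling security from the estimator

**Watermarking attribution scenario.** As in [1], Alice runs a generator under one fixed key and gives each user one message. Her embedder is *stateless*: given the key and message, successive seeds are independent and identically distributed. Eve knows the system but not the key. She collects images of a user, Camille, in order to impersonate her.

Logarithms are natural and $\sigma>0$ is fixed. We write $\gamma_u=\mathcal N(0,uI_L)$, and $G,G',\dots$ for independent standard Gaussian vectors. Appendix A collects the remaining notation, and Appendix B contains the proofs.

### 2.1 Watermarking systems

**Definition 1 (System and rate).** A system consists of a standard Borel key set $\mathcal K$ with a probability law, a finite message set $\mathcal M$, seed laws $Q_{(k,m)}$ on $\mathbb R^L$, and a decoder $d:\mathbb R^L\times\mathcal K\to\mathcal M$. Let $\Theta=(K,M)$, with $M$ uniform and independent of the key $K$. Set
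$$Z\sim Q_\Theta,\qquad Y=Z+\sigma G,\qquad \mathrm P_e=\mathbb P[d(Y,K)\ne M].$$
A sequence of systems, indexed by $L$, has *rate* $R$ if $|\mathcal M|\ge e^{RL}$ and $\mathrm P_e\to0$. It has *unit power* if $\mathbb E|Z|^2\le L$.

Every distortion-free system has unit power.

### 2.2 Reverse versus Forward Fidelity

**Problem.** Fidelity is measured in [1] by $\mathrm D_{\rm KL}(\gamma_1\|Q)$. This is infinite for lattice embeddings, so it is evaluated there on a Gaussian approximation. It can also be made small without improving the system. Replacing $Q$ by $(1-1/L)Q+\gamma_1/L$ brings it to at most $\log L$, and adds at most $1/L$ to $\mathrm P_e$. We therefore exchange the two arguments. The original order is covered after Theorem 1.

**Definition 2 (Fidelity).** A system is *$\zeta$-faithful* if $\mathbb E\,\mathrm D_{\rm KL}(Q_\Theta\|\gamma_1)\le\zeta L$.

### 2.3 Fixed versus Arbitrary Estimators

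**Problem.** A guarantee against PCA says nothing about other estimators.

**Threat model: Spoofing attack.** Eve receives $M$ and $N_o$ independent seeds from $Q_\Theta$. With unlimited computation she chooses $\Theta'\in\mathcal K\times\mathcal M$, and draws a fresh seed $Z'\sim Q_{\Theta'}$. Her success probability is
$$\mathrm P_{\rm spoof}=\mathbb P[d(Z'+\sigma G',K)=M].$$

**Definition 3 (Security exponent).** A sequence of systems is *$s$-secure* if there is $c>0$ such that, for large $L$, every estimator with $N_o=\lceil e^{sL}\rceil$ has $\mathrm P_{\rm spoof}\le e^{-cL}$.

As in the security ratio of [1], Eve must embed with a key. Some such restriction is needed, since she could otherwise resubmit an observed seed. Unlike [1], we pass the forgery through the noise, judge it at the level of the message, and tolerate exponentially small success even above chance.

### 2.4 The optimal surface

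For unit-power systems, where $\zeta=\infty$ is allowed, define $s^*$ by
$$\sigma^2e^{2s^*}=(1+\sigma^2)e^{-2R}-e^{-2\zeta}.\tag{1}$$
For systems of unconstrained power, with $\zeta<\infty$, define it by
$$\sigma^2e^{2s^*}=\big(\sigma^2+2(\zeta-R)\big)e^{-2R}.\tag{2}$$
Put $s^*=-\infty$ if the right side is not positive.

**Theorem 1 (Optimal characteristic surface).** *Let $R,s>0$. The following holds in each of the two classes.*

*(a) If $s<s^*$, there is a $\zeta$-faithful, $s$-secure sequence of rate $R$. Its error $\mathrm P_e$ is exponentially small, and its fidelity and power constraints hold for every key and message.*

*(b) If $s>s^*$, every $\zeta$-faithful sequence of rate $R$ admits an estimator with $N_o=\lceil e^{sL}\rceil$ and $\mathrm P_{\rm spoof}\ge e^{-o(L)}$. If $\mathrm P_e$ is exponentially small, then $\liminf\mathrm P_{\rm spoof}>0$.*

The mixture of Section 2.2 preserves unit power and raises $\mathrm P_{\rm spoof}$ by at most $1/|\mathcal M|$. Hence, with the divergence ordered as in [1] and any positive budget per coordinate, the unit-power surface is the case $\zeta=\infty$:
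$$R+s=\tfrac12\log(1+\sigma^{-2}).$$

## 3 A general list-based construction

Each user receives a secret list of centres, as in wiretap coding [19]. A longer list improves both security and fidelity, but it uses up capacity.

### 3.1 Embedding and decoding

Let $P=1$ in case (1), and $P=1+2(\zeta-R)$ in case (2). In both cases $\sigma^2e^{2s^*}=F(P)$, where
$$F(P)=(P+\sigma^2)e^{-2R}-e^{P-1-2\zeta}.$$
Fix $r\in(s,s^*)$. For small $\varepsilon>0$, put
$$C=R+r+2\varepsilon,\quad v=(P-\varepsilon+\sigma^2)e^{-2C},\quad \beta^2=v-\sigma^2,\quad \alpha^2=P-\varepsilon-\beta^2.$$
Then $\alpha^2>0$ and $C=\frac12\log(1+\alpha^2/v)$. At $\varepsilon=0$ we have $\beta^2e^{2r}=(P+\sigma^2)e^{-2R}-\sigma^2e^{2r}$. Since $s<r<s^*$, we can fix $\varepsilon$ such that
$$\beta^2e^{2r}>e^{P-1-2\zeta},\qquad s+2\varepsilon<r.\tag{3}$$

Let $\phi_u$ be the density of $\gamma_u$, and write $\phi=\phi_{\alpha^2+v}$. The *cell* of a centre $c$ is
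$$S(c)=\Big\{y:\ \Big|\tfrac1L\log\tfrac{\phi_v(y-c)}{\phi(y)}-C\Big|\le\varepsilon\Big\}.$$
Let $n=\lceil e^{rL}\rceil$, and let $\kappa>0$ be a small constant. A list $(c_1,\dots,c_n)$ is *good* if:

- $\frac1n\sum_j|c_j|^2\le(\alpha^2+\varepsilon)L$;
- for a uniform index $j$, the point $c_j+\sqrt v\,G$ lies in $S(c_j)$ and in no other cell of the list with probability at least $1-e^{-\kappa L}$.

A key consists of one good list for each of $\lceil e^{RL}\rceil$ messages. The lists are drawn independently from $\gamma_{\alpha^2}^{\otimes n}$ conditioned on being good.

To embed $m$, Alice picks a uniform centre $c$ from list $m$ and outputs $c+\beta G$. The decoder returns the smallest $m$ whose list has a cell containing $y$. If there is none, it returns $1$.

### 3.2 Theoretical analysis

**Proposition 1 (Capacity, fidelity and security of the construction).** *For small $\kappa$ and large $L$, every $Q_{(k,m)}$ has second moment at most $PL$ and divergence at most $\zeta L$ from $\gamma_1$. The error $\mathrm P_e$ is exponentially small, and the sequence is $s$-secure.*

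This is Theorem 1(a).

## 4 A universal attack

**Posterior sampling.** Eve uses only noisy observations $Y_i=Z_i+\sigma G_i$ and does not need $M$. She picks $n$ uniformly in $\{0,\dots,N_o-1\}$, sets $O=(n,Y_1,\dots,Y_n)$, and draws $\Theta'$ from the law of $\Theta$ given $O$.

Impersonation by learning is usually analysed through the entropy of the secret [10]. Our keys have unbounded entropy, so we work with a finite *sketch* $f(\Theta)$. Let $\mathrm P^f_{\rm spoof}$ be the success probability when $\Theta'$ is drawn given both $O$ and $f(\Theta)$.

**Proposition 2 (A short sketch is free).** *For every measurable $f$ with values in a finite set $\mathcal F$,*
$$\mathrm P_{\rm spoof}\ge\mathrm P^f_{\rm spoof}-\sqrt{\log|\mathcal F|/(2N_o)}.$$

**The deficit.** Write $\nu_u=\nu*\gamma_u$. Let $N$, $J$, $W$ and $\|\cdot\|^2$ be the entropy power, Fisher information, quadratic Wasserstein distance and second moment, normalized per coordinate as in Appendix A. Define $\operatorname{def}(Q)$ by
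$$N(Q_{\sigma^2})=N(Q)+\sigma^2e^{2\operatorname{def}(Q)}.$$
The entropy power inequality says that $\operatorname{def}(Q)\ge0$.

**Proposition 3 (Deficit budget).** *In either class, a $\zeta$-faithful sequence of rate $R>0$ has bounded power and satisfies $\mathbb E\operatorname{def}(Q_\Theta)\le s^*+o(1)$.*

**Polynomial generators.** It remains to build a sketch whose length is governed by the deficit. A *generator of order $D$* is a pair $(U,X)$ of random vectors in $\mathbb R^L$ of the form $X=p(U,\Gamma)$. Here $\Gamma$ is standard Gaussian in $\mathbb R^{DL}$ and independent of $U$, and $p(U,\cdot)$ is a polynomial map of degree at most $D$. We require $\|X\|$ and the conditional entropy $h(X|U)$ to be finite.

**Proposition 4 (Polynomial generators).** *Let $B\ge1$ and $\varepsilon,\theta>0$. There is $D=D(B,\varepsilon,\theta)$, independent of $L$, with the following property. For every Gaussian-smoothed law $\mu$ on $\mathbb R^L$ with $\|\mu\|^2\le B$ and $J(\mu)\le B$, some generator of order $D$ satisfies*
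$$W(\operatorname{law}X,\mu)\le\theta,\qquad \tfrac1L I(U;X)\le\tfrac12\log\big(N(\mu)J(\mu)\big)+\varepsilon.$$

The proof repeatedly adds noise and transports the result back, which erases information about $U$ and barely moves the law of $X$. At a scale where the Fisher information is nearly constant, the heat flow is nearly a geodesic. The transport map is then stable under noise, so it is close to a polynomial.

Three ingredients are borrowed: the regularity of transport from the interior of a geodesic [15, Ch. 8], the passage from noise stability to low degree [18], and decomposition by entropy increments, as in Austin [20].

A polynomial of bounded degree has $L^{O(1)}$ coefficients. Soft covering [13] therefore turns Proposition 4 into a sketch.

**Proposition 5 (Sketches).** *Let $B\ge1$, $s\ge0$ and $\varepsilon>0$, and put*
$$\delta=\tfrac12\sigma^2(1-e^{-2\varepsilon}),\qquad t=\sigma^2-\delta,\qquad q=\frac{\varepsilon}{2(s+3\varepsilon)}.$$
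*For every $\theta>0$ and large $L$, there is a family $\mathcal F$ of laws with $\log|\mathcal F|\le e^{(s+5\varepsilon)L}$ and the following property. Whenever $\|Q\|^2\le B$ and $\operatorname{def}(Q)\le s$, there are $\lambda\in\mathcal F$ and a coupling of $V\sim Q_t$ with $X\sim\lambda$ such that*
$$\mathbb P\big[|V-X|\le\theta\sqrt L\big]\ge q.$$

Propositions 2, 3 and 5 yield Theorem 1(b), as shown in Appendix B.6.

## 5 Comparison with SSB

**Security of SSB.** An SSB seed is $(I-\mathbf U\mathbf U^\top)z'+\mathbf Uz_u$, where we take the key $\mathbf U$ to have orthonormal columns, as its decoder requires. Fix the lattice parameters. Let $f$ record the message and the entries of $\mathbf U$ to precision $L^{-2}$, so that $\log|\mathcal F|=O(L^2\log L)$.

Two keys with the same sketch differ by at most $1/L$ in operator norm. With the same $z'$ and $z_u$, their seeds differ by $O(L^{-1/2})$ in mean. Their noisy laws are thus $o(1)$ apart in total variation. Proposition 2 gives
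$$\mathrm P_{\rm spoof}\ge1-\mathrm P_e-o(1)\qquad\text{when } N_o/(L^2\log L)\to\infty.$$
This crude bound already places every reliable SSB system at $s=0$, including those that are perfectly secure against PCA.

**Distance to the optimum.** The sign regime of SSB, with a carrier of full dimension, has unit power and $\zeta=\log2$. Its hard-decision capacity is $1-h_2(\arctan(\sigma)/\pi)$ bits, where $h_2$ is the binary entropy. The table evaluates (1) at this fidelity for three noise levels from [1, Table 1]. The last three columns are in bits per coordinate.

| Model and transform | $\sigma^2$ | Rate of sign SSB | Optimal rate as $s\to0$ | Optimal $s$ at the SSB rate |
|---|---|---|---|---|
| Sana, identity | 0.21 | 0.42 | 0.70 | 0.50 |
| Sana, JPEG QF50 | 0.42 | 0.31 | 0.54 | 0.34 |
| Z-Image, JPEG QF50 | 1.08 | 0.18 | 0.32 | 0.17 |

At equal rate and fidelity, the number of protected images can thus rise from polynomial to exponential in $L$. The last column is the exact limit on the exponent.

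## 6 Conclusion

For stateless systems under Gaussian noise, one equation ties together capacity, fidelity and security against key estimation. The optimal security exponent is the deficit that rate and fidelity leave in the entropy power inequality.

The result is asymptotic and information-theoretic. The construction has an exponentially long key and the attack is not efficient, so the converse does not contradict computational guarantees such as those of [4]. We have not determined the surface for statistical undetectability, nor the best spoofing exponent below $s^*$.

## A Notation and standard facts

For $X\sim\nu$ in $\mathbb R^L$, we use the following normalized quantities:

- $\|X\|^2=\|\nu\|^2=\mathbb E|X|^2/L$.
- $W(\nu,\nu')=\inf\|X-X'\|$, over all couplings.
- $h(X)=h(\nu)$ is the differential entropy divided by $L$.
- $N=e^{2h}/(2\pi e)$, with $N=0$ if $h=-\infty$. Likewise $N(X|U)=e^{2h(X|U)}/(2\pi e)$.
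- $J(\nu)=\mathbb E|\nabla\log p(X)|^2/L$, where $p$ is the density of $\nu$.

Mutual information is not normalized. For laws with finite second moments we use four standard facts.

**(F1) Entropy inequalities [17].** We have $1/J(\nu)\le N(\nu)\le\|\nu\|^2$ and $N(X+\sqrt uG\,|\,U)\ge N(X|U)+u$. For $u>0$, $\frac{d}{du}h(\nu_u)=\frac12J(\nu_u)$. The function $J(\nu_u)$ is nonincreasing and at most $1/u$.

**(F2) Speed of the heat flow [16, Thm. 8.3.1].** For $0\le u\le u'$,
$$W(\nu_u,\nu_{u'})\le\tfrac12\int_u^{u'}\sqrt{J(\nu_x)}\,dx.$$
Adding the same noise to both sides also gives $W(\nu_u,\nu'_u)\le W(\nu,\nu')$.

**(F3) HWI inequality [14; 15, Cor. 20.13].** $h(\nu')\le h(\nu)+\sqrt{J(\nu)}\,W(\nu,\nu')$.

**(F4) Hermite expansion.** Let $H(U,\Gamma)=\sum_kH_k$ be the expansion by Hermite degree in $\Gamma$. Let $\Gamma'=\rho\Gamma+\sqrt{1-\rho^2}\,\tilde\Gamma$, with $\tilde\Gamma$ an independent copy. Then
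$$\|H(U,\Gamma)-H(U,\Gamma')\|^2=2\sum_k(1-\rho^k)\|H_k\|^2.$$

We also need a known regularization estimate, whose short proof we include.

**Lemma A.1.** *If $W(\nu,\nu')\le w$ and $u>0$, then $h(\nu_u)\ge h(\nu')-2w^2/u$.*

*Proof.* Put $g(x)=h(\nu')-h(\nu_x)$. By (F1)–(F3),
$$g(x)\le h(\nu'_x)-h(\nu_x)\le w\sqrt{J(\nu_x)}.$$
Suppose $g(u)>0$. Then $g>0$ on $(0,u]$, and $g'=-J(\nu_x)/2\le-g^2/(2w^2)$ there. Integrating $(1/g)'\ge1/(2w^2)$ gives $g(u)\le2w^2/u$. ∎

## B Proofs

### B.1 Proposition 1: Capacity, fidelity and security of the construction

On $S(c)$ we have $\phi(y)\le e^{-(C-\varepsilon)L}\phi_v(y-c)$. Also $\mathbb E\,\phi_v(y-c)=\phi(y)$ for $c\sim\gamma_{\alpha^2}$. Hence, for every $c$ and every $y$ respectively,
$$\int_{S(c)}\phi\le e^{-(C-\varepsilon)L},\qquad \mathbb P_{c\sim\gamma_{\alpha^2}}[y\in S(c)]\le e^{-(C-\varepsilon)L}.\tag{4}$$

**Good lists.** Draw a list from $\gamma_{\alpha^2}^{\otimes n}$, and let $y=c_j+\sqrt vG$. The log-ratio defining $S(c_j)$ is a sum of $L$ i.i.d. terms with mean $C$ and finite exponential moments near zero. So $y\notin S(c_j)$ has exponentially small probability. By (4), $y$ lies in another cell with probability at most $ne^{-(C-\varepsilon)L}\le2e^{-RL}$.

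By Markov's inequality and the law of large numbers, the list is good with probability $1-o(1)$ if $\kappa$ is small. For large $L$, conditioning one list on being good therefore multiplies any probability by at most $2$.

**Capacity.** The lists of the other messages are independent of $Y$. By (4),
$$\mathrm P_e\le e^{-\kappa L}+2|\mathcal M|\,n\,e^{-(C-\varepsilon)L}\le e^{-\kappa L}+8e^{-\varepsilon L}.$$

**Fidelity.** Fix a good list. Then $\|Z\|^2\le\alpha^2+\varepsilon+\beta^2=P$. The index $j$ can be recovered from $Y$ with error at most $e^{-\kappa L}$. Fano's inequality gives $I(j;Z)\ge(r-o(1))L$, so $N(Z)\ge\beta^2e^{2r-o(1)}$. For any $Z\sim Q$,
$$\tfrac1L\mathrm D_{\rm KL}(Q\|\gamma_1)=\tfrac12\big(\|Z\|^2-1-\log N(Z)\big).\tag{5}$$
By (3), this is at most $\zeta$ for large $L$, uniformly over good lists.

**Security.** If Eve succeeds, then either $M=1$ or $Y'=Z'+\sigma G'$ lies in a cell of list $M$. At the cost of a factor $2$, treat this list as unconditioned. Call a centre *seen* if it was used for one of Eve's observations.

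Given the indices used, the unseen centres are independent of $Y'$. By (4), their cells contribute at most $2e^{-RL}$.

Now condition on the seen centres and on Eve's choice, which is a good list $(c'_j)$. Discard the event that $Y'$ misses the cell of the centre she used, or falls in another cell of her list. It has probability at most $e^{-\kappa L}$. At each $y$, at most one of her centres contributes to the remaining density. That density is therefore at most $n^{-1}e^{(C+\varepsilon)L}\phi(y)$. By (4), it gives the seen cells mass at most $N_oe^{2\varepsilon L}/n$. Altogether,
$$\mathrm P_{\rm spoof}\le e^{-RL}+2\big(2e^{-RL}+e^{-\kappa L}+N_oe^{2\varepsilon L}/n\big),$$
which is exponentially small by (3). ∎

### B.2 Proposition 2: A short sketch is free

By the chain rule,
$$I(f(\Theta);Y_{n+1}\mid O)=\frac{I(f(\Theta);Y_1,\dots,Y_{N_o})}{N_o}\le\frac{\log|\mathcal F|}{N_o}.$$
Given $(\Theta,O)$, the noisy forgery is drawn from the law of $Y_{n+1}$ given $O$. When the sketch is supplied, it is drawn from the law of $Y_{n+1}$ given $(O,f(\Theta))$. By the Pinsker and Jensen inequalities, the expected total variation distance between these laws is at most $\sqrt{\log|\mathcal F|/(2N_o)}$. ∎

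### B.3 Proposition 3: Deficit budget

Let $P=\mathbb E\|Q_\Theta\|^2$ be the power of the system. If $\zeta<\infty$, then (5), (F1) and $\log x\le x/2$ give $P\le4\zeta+2$. So $P$ is bounded in both classes.

Averaging (5) gives $N(Z|\Theta)\ge e^{P-1-2\zeta}$. Fano's inequality gives $I(M;Y|K)\ge(R-o(1))L$. Since $N(Y|K)\le P+\sigma^2$, it follows that
$$N(Y|\Theta)\le(P+\sigma^2)e^{-2R}+o(1).$$
The function $(x,y)\mapsto\log(e^x+e^y)$ is convex. Applying Jensen's inequality to the definition of the deficit yields
$$N(Y|\Theta)\ge N(Z|\Theta)+\sigma^2e^{2\mathbb E\operatorname{def}(Q_\Theta)}.$$
This also holds when $N(Z|\Theta)=0$. Therefore
$$\sigma^2\le\sigma^2e^{2\mathbb E\operatorname{def}(Q_\Theta)}\le F(P)+o(1).$$

For finite $\zeta$, the function $F$ is concave, with its maximum at $P_0=1+2(\zeta-R)$. The value $F(P_0)$ is the right side of (2), which settles the unconstrained case.

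Moreover, $F(P_0)\ge\sigma^2$ forces $\zeta>R$, so $P_0>1$ and $F$ increases on $[0,1]$. It also increases when $\zeta=\infty$. For unit power we conclude that $F(P)\le F(1)$, the right side of (1). ∎

### B.4 Proposition 4: Polynomial generators

By (F1), $J(\mu)\in[1/B,B]$. The product $NJ$ is invariant under scaling. After rescaling and adjusting $B$ and $\theta$, we may assume
$$J(\mu)=1,\qquad\|\mu\|^2\le B,\qquad\theta\le\varepsilon\le\tfrac14.$$
It suffices to prove the claim with $3\varepsilon$ in place of $\varepsilon$. Put $b=1+\varepsilon$ and $c=b^2+2\varepsilon$. Then $b^2<2$, $c^2<8$ and $c\le e^{4\varepsilon}$. All constants below depend only on $B,\varepsilon,\theta$.

**Step 1: A potential.** For a generator with $X\sim\nu$, define
$$\Delta(\nu)=h(\mu)-h(\nu)+b\,W(\nu,\mu),\qquad \Psi=A\,\Delta(\nu)-\tfrac12\log N(X|U),$$
where $A>1/\varepsilon$ is a large constant. By (F3), $h(\nu)\le h(\mu)+W(\nu,\mu)$. Hence $\Delta(\nu)\ge\varepsilon W(\nu,\mu)$ and
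$$\Psi\ge(A\varepsilon-1)\,W(\nu,\mu)-\tfrac12\log B.\tag{6}$$

Start from $U\sim\mu$ and $X=U+A^{-1/2}G$. By (F1) and (F2), $\Delta\le b/(2A)$. So this generator of order $1$ has
$$\Psi\le\Psi_0:=1+\tfrac12\log A.$$
Fix $A$ so large that, by (6), $\Psi\le\Psi_0$ implies $W(\nu,\mu)\le\theta$.

*Claim.* Suppose a generator of order $D$ has $\Psi\le\Psi_0$ and $N(X|U)<1/c$. Then another generator, of order bounded in terms of $D,B,\varepsilon,\theta$, has $\Psi$ smaller by at least a positive constant independent of $D$.

By (6), the claim can be applied only a bounded number of times. We end with a generator of bounded order such that $W(\nu,\mu)\le\theta$ and $N(X|U)\ge1/c$. It satisfies
$$\tfrac1LI(U;X)=h(\nu)-h(X|U)\le\tfrac12\log N(\mu)+\theta+\tfrac12\log c\le\tfrac12\log N(\mu)+3\varepsilon.$$
It remains to prove the claim.

**Step 2: Choice of a scale.** Fix $\omega\in(0,1/3]$ such that
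$$2\omega+5(5A+2)\sqrt\omega\le\varepsilon/2.\tag{7}$$
Let $n=\lceil\omega^{-2}\rceil$ and $u_i=\omega^{n+1-i}$ for $0\le i\le n$. Write $j(u)=\sqrt{J(\nu_u)}$. By (F1) and (F2),
$$\Delta(\nu_u)-\Delta(\nu)\le\tfrac12\int_0^uj(x)\big(b-j(x)\big)\,dx\le\frac{b^2u}8.\tag{8}$$

Suppose first that $j(u_0)\ge b$. Replace $X$ by $X+\sqrt{u_0}\,G$. The integrand in (8) is nonpositive on $(0,u_0]$, so $\Delta$ does not increase. By (F1), $\frac12\log N(X|U)$ increases by at least $\frac12\log(1+cu_0)$. This proves the claim in this case.

Suppose now that $j(u_0)<b$. Since $j^2$ is nonincreasing, some $i<n$ has $j(u_i)^2-j(u_{i+1})^2\le2\omega^2$. Put $a=u_i$ and $\tau=(u_{i+1}-u_i)/2$. Then
$$u_0\le\tau\le\omega,\qquad a\le3\omega\tau,\qquad j(a)^2-j(a+2\tau)^2\le2\omega^2.$$

**Step 3: The heat flow is nearly a geodesic.** Let $\ell=\tau j(a)/2\le\tau$. By (F2), both $\nu_a$ and $\nu_{a+2\tau}$ are within distance $\ell$ of $\nu_{a+\tau}$. By (F3) and (F1),
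$$j(a)\,W(\nu_a,\nu_{a+2\tau})\ge h(\nu_{a+2\tau})-h(\nu_a)\ge\tau j(a+2\tau)^2.$$
Using $y^4/x^2\ge2y^2-x^2$, we obtain
$$W(\nu_a,\nu_{a+2\tau})^2\ge4\ell^2-4\omega^2\tau^2.\tag{9}$$

Let $T$ and $T_+$ be the optimal transport maps from $\nu_{a+\tau}$ to $\nu_a$ and to $\nu_{a+2\tau}$. They exist by Brenier's theorem, since $\nu_{a+\tau}$ has a density.

Let $Y,Y'$ be any two vectors of law $\nu_{a+\tau}$ with $\|Y-Y'\|\le\omega\tau$. The parallelogram identity and (9) give
$$\begin{aligned}
\|T(Y')+T_+(Y)-2Y\|^2&=2\|T(Y')-Y\|^2+2\|T_+(Y)-Y\|^2-\|T(Y')-T_+(Y)\|^2\\
&\le2(\ell+\omega\tau)^2+2\ell^2-4\ell^2+4\omega^2\tau^2\\
&\le6\omega\tau^2.
\end{aligned}$$
The same bound holds with $Y$ in place of $Y'$. By the triangle inequality,
$$\|T(Y)-T(Y')\|^2\le24\,\omega\tau^2.\tag{10}$$

**Step 4: The transport is nearly polynomial.** Take $Y=X+\sqrt{a+\tau}\,G$, and absorb $G$ into $\Gamma$. Then $Y$ has degree at most $D$ in $\Gamma$, and $\|Y\|^2\le B':=(\sqrt B+1)^2+1$. Choose $\rho$ by
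$$1-\rho=\frac{(\omega u_0)^2}{2DB'},$$
and let $Y'=Y(U,\Gamma')$ as in (F4). Then $\|Y-Y'\|^2\le2D(1-\rho)B'\le(\omega\tau)^2$, so (10) applies.

Let $H=T(Y)$ and $D_1=\lceil1/(1-\rho)\rceil$. For $k>D_1$ we have $1-\rho^k\ge1/2$. By (F4) and (10), the truncation $\bar H=\sum_{k\le D_1}H_k$ satisfies
$$\|H-\bar H\|\le w:=5\sqrt\omega\,\tau.$$
The new generator is $(U,X^{\rm new})$, where
$$X^{\rm new}=\bar H+\sqrt w\,G'.$$
Its order is at most $\max(D+2,D_1)$. Let $\nu^{\rm new}$ be the law of $X^{\rm new}$.

**Step 5: The potential decreases.** Apply Lemma A.1 with $u=w$, first to the laws of $\bar H$ and $H$, and then to their conditional laws given $U$. Averaging over $U$ in the second case gives
$$h(\nu^{\rm new})\ge h(\nu_a)-2w,\qquad h(X^{\rm new}|U)\ge h(H|U)-2w.$$
By (F2),
$$W(\nu^{\rm new},\nu_a)\le W(\nu^{\rm new},\nu_{a+w})+W(\nu_{a+w},\nu_a)\le w+bw/2\le2w.$$
Together with (8) and $a\le3\omega\tau$, these bounds yield
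$$\Delta(\nu^{\rm new})\le\Delta(\nu)+b^2a/8+2w+2bw\le\Delta(\nu)+5w.$$

Since $H$ is a function of $Y$, we have $I(U;H)\le I(U;Y)$. Using (F1) and $N(X|U)<1/c$,
$$\begin{aligned}
h(H|U)&\ge h(Y|U)-\big(h(\nu_{a+\tau})-h(\nu_a)\big)\\
&\ge h(X|U)+\tfrac12\log(1+c\tau)-\tfrac12b^2\tau\\
&\ge h(X|U)+(\varepsilon-2\omega)\tau.
\end{aligned}$$
The last line uses $\log(1+x)\ge x-x^2/2$. By (7), the change in $\Psi$ is at most
$$(5A+2)w-(\varepsilon-2\omega)\tau\le-\varepsilon\tau/2\le-\varepsilon u_0/2.$$
This proves the claim. ∎

### B.5 Proposition 5: Sketches

**A generator for $Q_t$.** By (F1), $\frac d{du}N(Q_u)=N(Q_u)J(Q_u)$. The integral of this quantity over $[\delta,t]$ is at most $\sigma^2e^{2s}$, and the interval has length $\sigma^2e^{-2\varepsilon}$. So some $u\in[\delta,t]$ has
$$N(Q_u)J(Q_u)\le e^{2(s+\varepsilon)}.$$
Also $J(Q_u)\le1/\delta$ and $\|Q_u\|^2\le B+\sigma^2$.

Apply Proposition 4 to $Q_u$, and add independent noise of variance $t-u$ to the resulting generator. We obtain a generator $(U,X)$ of bounded order $D$, with $X\sim\nu$, such that
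$$W(\nu,Q_t)\le\theta\sqrt q/4,\qquad I(U;X)\le(s+2\varepsilon)L.$$
All $o(1)$ terms below are uniform in $Q$.

**Soft covering.** Let $\iota(U,x)$ be the log-density of the law of $X$ given $U$ with respect to $\nu$. Since $\mathbb P[\iota(U,X)<-z]\le e^{-z}$, the negative part of $\iota(U,X)$ has mean at most $1$.

Let $E$ be the set of pairs $(U,x)$ with $\iota(U,x)\le(s+3\varepsilon)L$ and $\mathbb E[|X|^2\mid U]\le L^2$. Markov's inequality gives
$$\mathbb P[(U,X)\in E]\ge2q-o(1).$$
Draw $n=\lceil e^{(s+4\varepsilon)L}\rceil$ independent copies $U_i$ of $U$, and set
$$\hat g(x)=\frac1n\sum_ie^{\iota(U_i,x)}\mathbf 1_E(U_i,x),\qquad g(x)=\mathbb E\,\hat g(x)\le1.$$
Then $\int g\,d\nu\ge2q-o(1)$ and $\operatorname{Var}\hat g(x)\le e^{-\varepsilon L}$. Some choice of the $U_i$ therefore has $\int|\hat g-g|\,d\nu\le e^{-\varepsilon L/2}$. For this choice,
$$\int\min(\hat g,1)\,d\nu\ge2q-o(1).$$

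Let $\lambda^0$ be the uniform mixture of the laws of $p(U_i,\Gamma)$, where any polynomial with second moment above $L^2$ is replaced by $0$. Then $\lambda^0\ge\hat g\,\nu$ as measures. So $\lambda^0$ and $\nu$ can be coupled to agree with probability at least $2q-o(1)$.

**Rounding.** In the orthonormal Hermite basis, each polynomial has $L\binom{DL+D}{D}=L^{O(1)}$ coefficients, each of modulus at most $L$. Round them to a fixed grid of mesh $L^{-O(1)}$, fine enough that the total mean squared error is at most $1$. Call the resulting mixture $\lambda$.

Let $\mathcal F$ be the family of all uniform mixtures of $n$ such rounded polynomials. For large $L$,
$$\log|\mathcal F|\le nL^{O(1)}\le e^{(s+5\varepsilon)L}.$$

Finally, glue the couplings along $Q_t,\ \nu,\ \lambda^0,\ \lambda$. By Markov's inequality, the first moves a point by more than $\theta\sqrt L/2$ with probability at most $q/4$. The last does so with probability $o(1)$. The endpoints are thus within $\theta\sqrt L$ with probability at least $2q-q/4-o(1)\ge q$. ∎

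### B.6 Theorem 1(b): The converse

**The sketch.** Proposition 3 gives $s^*\ge0$. Put $\varepsilon=(s-s^*)/7$. By Proposition 3 and Markov's inequality, there are constants $B$ and $p_0>0$ such that, for large $L$,
$$\mathbb P\big[\operatorname{def}(Q_\Theta)\le s^*+\varepsilon,\ \|Q_\Theta\|^2\le B\big]\ge p_0.$$
Fix $\theta>0$ and apply Proposition 5 with $s^*+\varepsilon$ in place of $s$. Then $\log|\mathcal F|\le e^{(s-\varepsilon)L}$. The constants $\delta$ and $q_1=p_0q$ do not depend on $\theta$.

On the event above, let $f(\Theta)$ be the first law in $\mathcal F$ that admits the coupling of Proposition 5. Elsewhere, use a fixed law in $\mathcal F$ and the independent coupling. The couplings can be selected measurably, because the admissible ones form a closed set with compact sections. Proposition 2 gives
$$\mathrm P_{\rm spoof}\ge\mathrm P^f_{\rm spoof}-e^{-\varepsilon L/2}.\tag{11}$$

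**Two keys with the same sketch.** In the experiment defining $\mathrm P^f_{\rm spoof}$, the pairs $\Theta$ and $\Theta'$ are i.i.d. given $(O,f)$. Draw $X$ from the law $f$, independently of $(\Theta,\Theta',O)$ given $f$. Then use the selected couplings to draw $V$ given $(\Theta,X)$ and, independently, $V'$ given $(\Theta',X)$.

Given $(\Theta,\Theta',O)$, the vectors $V$ and $V'$ have laws $Q_\Theta*\gamma_t$ and $Q_{\Theta'}*\gamma_t$. The noisy forgery can thus be written as $V'+\sqrt\delta\,G$.

Given $(O,f,X)$, the vectors $V$ and $V'$ are i.i.d. By Jensen's inequality,
$$\mathbb P\big[|V-V'|\le2\theta\sqrt L\big]\ge\mathbb E\Big[\mathbb P\big[|V-X|\le\theta\sqrt L\ \big|\ O,f,X\big]^2\Big]\ge q_1^2.\tag{12}$$

**Decoding the forgery.** Put
$$\xi=\mathbb P\big[d(V+\sqrt\delta G,K)\ne M\ \big|\ \Theta,V\big],$$
so that $\mathbb E\,\xi=\mathrm P_e$. Let $\Phi$ be the standard Gaussian distribution function. Apply the Neyman–Pearson lemma to $\mathcal N(V,\delta I)$ and $\mathcal N(V',\delta I)$. Given $(\Theta,V,V')$, the forgery is accepted with probability at least
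$$\Phi\Big(\Phi^{-1}(1-\xi)-|V-V'|/\sqrt\delta\Big).\tag{13}$$

We have $\xi\le1/2$ except with probability $2\mathrm P_e$. Equations (11)–(13) therefore give
$$\mathrm P_{\rm spoof}\ge(q_1^2-2\mathrm P_e)\,\Phi\big(-2\theta\sqrt{L/\delta}\big)-e^{-\varepsilon L/2}.$$
For every small $\theta$, it follows that $\liminf L^{-1}\log\mathrm P_{\rm spoof}\ge-2\theta^2/\delta$. The attack itself does not depend on $\theta$. Letting $\theta\to0$ proves $\mathrm P_{\rm spoof}\ge e^{-o(L)}$.

Finally, suppose $\mathrm P_e\le e^{-E_0L}$ for some $E_0>0$. Then $\xi\le e^{-E_0L/2}$ with probability $1-o(1)$, and in that case $\Phi^{-1}(1-\xi)\ge(1-o(1))\sqrt{E_0L}$. Choose $2\theta<\sqrt{E_0\delta}$. When the event in (12) also holds, the bound (13) tends to $1$. Hence $\liminf\mathrm P_{\rm spoof}\ge q_1^2>0$. ∎
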